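# Interdigitated electrodes are optimal: the largest conductance between two separated regions of the boundary of a conductor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anode and a cathode are to be placed on the boundary of a three-dimensional conductor $\Omega$, more than $\delta$ apart, so as to maximize the conductance between them. Their shapes and topologies are arbitrary. We prove that the best pattern consists of straight, alternating strips of width about $0.54\,\delta$. On a flat boundary, this takes the form of a sharp inequality: the conductance per unit area is at most $\kappa/\delta$, for an explicit constant $\kappa\approx0.2607$. For a smooth domain with conductivity $\gamma$, the optimal value is $\kappa\delta^{-1}\int_{\partial\Omega}\gamma\,ds+O(\delta^{-1/2})$, and nearly optimal designs converge to the strip pattern at scale $\delta$, outside a set of vanishing area. The asymptotic results extend, with wider strips, to the case where the contours of the electrodes are penalized, provided the number of their components is $o(\delta^{-2})$.

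## 1. Introduction

Many devices are driven by two electrodes printed on the surface of a conducting or dielectric body. Conductivity sensors, planar capacitors and electroosmotic mixers are familiar examples. The designer usually wants a strong coupling between the electrodes, while manufacturing imposes a minimum distance $\delta$ between them.

Bonnetier, Brito-Pacheco, Dapogny and Estevez [2, §7.3] formulate this task as a shape and topology optimization problem for two Dirichlet regions. They maximize the electric power under a separation assumption, with penalizations of the areas and contours of the electrodes. Their algorithm places the electrodes on opposite sides of the device, where they develop thin branches. The separation $\delta$ plays no further role in their analysis, although the power is unbounded without it. This suggests the following question: *how large can the conductance be for a given separation, and which patterns achieve it?*

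The usual engineering design is *interdigitated*: it is made of parallel strips of alternating polarities. Its conductance is classically computed by conformal mapping [5, 7], and optimizing the width of the strips is then an exercise in one variable. There are, however, many competitors, such as checkerboards, arrays of dots in a perforated sheet, and branched or fractal electrodes. Fractal layouts were proposed for integrated capacitors in [12], and limits on the capacitance density of three-dimensional metal structures are discussed in [1]. To our knowledge, no sharp bound over all surface patterns was available.

Optimality of stripes has been proved in several models of pattern formation, see [4, 6] and the recent results [11, 14] on the Ohta–Kawasaki and Yukawa energies. In these models, a perimeter competes with a fixed quadratic form in the characteristic function of the design. Here, the length scale comes from a distance constraint, and the criterion depends on the design through a mixed boundary value problem.

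We prove that interdigitated electrodes are optimal among all patterns. Our starting point is the method of interior parallels of Makai, Pólya, Payne and Weinberger [8, 9, 10], together with a theorem of Sz.-Nagy [13]. We use it to transplant the potential of the optimal strips into a neighborhood of each electrode. The energy then differs from that of the strips by a term governed by the Euler characteristic, and these terms have a favorable sum. The estimate is insufficient for small islands. For those, an additional compression of the potential in the depth variable recovers what is missing.

The results are stated in Section 2, and the strip pattern is analyzed in Section 3. Section 4 contains the main argument, which concerns electrodes on a plane. Curved boundaries are treated in Section 5, and nearly optimal designs in Section 6. Some open questions are gathered in Section 7.

## 2. Presentation of the problem and of the main results

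Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain, with positive conductivity $\gamma\in\mathcal C^\infty(\overline\Omega)$.

**Notation.**

- A *region* is the closure of a smooth bounded open subset of $\partial\Omega$ or of $\mathbb R^2$. The length of the boundary of a set $G$ is $\mathrm{Cont}(G)$, and its area is $|G|$.
- A *planar domain* is a smooth, bounded, connected open set $D\subset\mathbb R^2$. Its *holes* are the bounded components of $\mathbb R^2\setminus\overline D$.
- The closed $t$-neighborhood of $G\subset\mathbb R^2$ is $G^t$.
- The half-space $H=\mathbb R^2\times(0,\infty)$ has coordinates $(x,z)$, and $E(v)=\int_H|\nabla v|^2$.
- The letter $M$ stands for positive constants, independent of $\delta$ and of the design.

### 2.1. The optimal design problem

A *$\delta$-separated design* is a pair of regions $\Gamma_A,\Gamma_C\subset\partial\Omega$ with $\mathrm{dist}(\Gamma_A,\Gamma_C)>\delta$. We denote by $N$ the number of components of $\Gamma_A\cup\Gamma_C$. The conductance of the design is
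$$
\mathrm{Cap}(\Gamma_A,\Gamma_C)=\min\Big\{\int_\Omega\gamma|\nabla u|^2 :\ u\in H^1(\Omega),\ u=1\text{ on }\Gamma_A,\ u=0\text{ on }\Gamma_C\Big\}.
$$
For regions $A,C\subset\partial H$, we define $\mathrm{Cap}_H(A,C)$ likewise, with $\gamma=1$ and $u\in H^1_{\rm loc}(\overline H)$.

For a unit voltage, the problem of [2, §7.3] is to maximize
$$
J(\Gamma_A,\Gamma_C)=\mathrm{Cap}(\Gamma_A,\Gamma_C)-\ell_A|\Gamma_A|-\ell_C|\Gamma_C|-m_A\mathrm{Cont}(\Gamma_A)-m_C\mathrm{Cont}(\Gamma_C)
$$
over $\delta$-separated designs. The four weights are fixed and nonnegative, and we set $m=m_A+m_C$. The question of the introduction corresponds to vanishing weights.

### 2.2. Statement of the results

Let $\mathbf K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$. For $0<h<\pi/2$ and $\mu\ge0$, we set
$$
q(h)=\frac{\mathbf K(\cos h)}{\mathbf K(\sin h)},\qquad \kappa(\mu)=\max_{0<h<\pi/2}\frac h\pi\big(q(h)-2\mu\big).
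$$
By Lemma 3.2, the maximum is positive and attained at a unique point $h_\mu$. We let $s_\mu=\frac{\pi}{2h_\mu}-1$.

The *$\mu$-pattern with gap $\delta$* consists of parallel closed strips of width $s_\mu\delta$, separated by gaps of width $\delta$, which belong alternately to the anode and to the cathode. It is defined up to a rigid motion. Numerically, $\kappa(0)\approx0.2607$ and $s_0\approx0.54$; these values are not used in the proofs.

**Theorem 2.1.** *Let $\omega\subset\mathbb R^2$ be bounded, open and simply connected. Let $A,C\subset\omega$ be regions with $\mathrm{dist}(A,C)>\delta$ and $\mathrm{dist}(A\cup C,\partial\omega)>\delta/2$. Then*
$$
\mathrm{Cap}_H(A,C)\le\kappa(0)\,\frac{|\omega|}{\delta}.
$$
*For every nonempty $\omega$, $\kappa(0)$ is the smallest constant for which this holds for all $\delta$, $A$ and $C$.*

For a general conductor, we define
$$
I=\int_{\partial\Omega}\gamma\,\kappa(m/\gamma)\,ds,\qquad N^*=\begin{cases}0&\text{if }m=0,\\ N&\text{if }m>0.\end{cases}
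$$

**Theorem 2.2.** *For $\delta$ small enough, the following statements hold.*

*(i) Every $\delta$-separated design satisfies $J\le I/\delta+M\delta^{-1/2}+M\delta N^*$.*

*(ii) There is a $\delta$-separated design with $N\le M\delta^{-3/2}$ and $J\ge I/\delta-M\delta^{-1/2}$.*

In particular, with no restriction on the topology,
$$
\sup\mathrm{Cap}(\Gamma_A,\Gamma_C)=\frac{\kappa(0)}{\delta}\int_{\partial\Omega}\gamma\,ds+O(\delta^{-1/2}).
$$

**Theorem 2.3.** *Let $(\Gamma_A^\delta,\Gamma_C^\delta)$ be $\delta$-separated designs such that $\delta J\to I$ and $\delta^2N^*\to0$ as $\delta\to0$. There exist sets $\mathcal G_\delta\subset\partial\Omega$, with $|\partial\Omega\setminus\mathcal G_\delta|\to0$, having the following property. If $\delta_j\to0$, $y_j\in\mathcal G_{\delta_j}$ and $y_j\to y$, then a subsequence of*
$$
\Big(\delta_j^{-1}(\Gamma_A^{\delta_j}-y_j),\ \delta_j^{-1}(\Gamma_C^{\delta_j}-y_j)\Big)
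$$
*converges to a $\mu$-pattern with gap $1$ in the tangent plane $T_y\partial\Omega$, where $\mu=m/\gamma(y)$.*

Convergence of closed sets is meant in the local Hausdorff (Kuratowski) sense.

## 3. Analysis of the interdigitated pattern

We first recall the potential generated by periodic strips, and then study how its energy is distributed across a period.

### 3.1. The potential of the strips

Let $0<h<\pi/2$. We use the abbreviations
$$
a=\frac\pi2,\qquad b=a-h,\qquad K=\mathbf K(\sin h),\qquad c=\frac1{K^2\sin h\cos h}.
$$
The anode is the set $\{t\in[h,\pi-h]+2\pi\mathbb Z\}$ and the cathode is its opposite, so that gaps have width $2h$ and strips have width $2b$. For $\zeta=t+iz$ with $z\ge0$, let
$$
f(\zeta)=\frac{1}{K^2(\sin^2h-\sin^2\zeta)},\qquad F(\zeta)=\int_0^\zeta\sqrt f,\qquad U=\mathrm{Re}\,F,
$$
where $\sqrt f>0$ on $(-h,h)$.

The following facts are classical, see e.g. [5, 7]. In the variable $\sin\zeta/\sin h$, the function $KF$ is Jacobi's elliptic integral. Hence $F$ maps the half-strip $\{|t|<a,\ z>0\}$ conformally onto the rectangle $(-1,1)\times(0,q)$. It sends the segments $\pm[h,a]$ to the vertical sides, and $i\infty$ to $iq$.

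The harmonic function $U$ is continuous up to $z=0$, odd in $t$, and even about $t=a$. Its trace equals $1$ exactly on the anode and $-1$ exactly on the cathode, and $U_z\neq0$ in the interior of these sets. In the open half-strip, $\mathrm{Im}\sin\zeta>0$, so that $f$ avoids $(-\infty,0]$ and $U_t>0$.

The generating function of the Legendre polynomials $P_j$ gives
$$
U(t,z)=\frac2K\sum_{j\ge0}\frac{P_j(\cos2h)}{2j+1}\sin\big((2j+1)t\big)e^{-(2j+1)z}.\tag{3.1}
$$
Moreover,
$$
|\nabla U|^2=|f|=K^{-2}\Big[\big(\sin^2(t-h)+\sinh^2z\big)\big(\sin^2(t+h)+\sinh^2z\big)\Big]^{-1/2}.\tag{3.2}
$$
It follows that, locally uniformly with respect to $h$,
$$
\frac1{K\cosh z}\le|\nabla U|\le M(1+z^{-1/2})e^{-z},\qquad |U|\le|F-iq|\le Me^{-z}.\tag{3.3}
$$

### 3.2. Distribution of the energy

For $t\in[0,a]\setminus\{h\}$, we set
$$
\alpha(t)=\int_0^\infty U_t^2\,dz,\qquad\beta(t)=\int_0^\infty U_z^2\,dz,\qquad g=\alpha+\beta,\qquad\bar g=g(a).
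$$
These functions are extended to $t>a$ by their values at $a$. Note that $\alpha(a)=0$.

**Lemma 3.1.** *The following properties hold.*

*(i) $\int_0^ag=q$, $g(0)=cb$ and $\bar g=ch$.*

*(ii) The function $g$ is nondecreasing on $[0,h)$ and nonincreasing on $(h,a]$.*

*(iii) $\alpha-\beta=\bar g\,b/h$ on $[0,h)$, and $\alpha-\beta=-\bar g$ on $(h,\infty)$.*

*(iv) If $b\le\pi/4$, then $g(h+s)\le\bar g/\sin\frac{\pi s}{2b}$ for $0<s\le b$.*

*Proof.* (i) The integral of $g$ is the area of half of the image rectangle. The other two values follow from (3.2) and
$$
\int_0^\infty\frac{dz}{\cos^2\theta+\sinh^2z}=\frac{\theta}{\sin\theta\cos\theta}.
$$

(ii) The function $f$ is holomorphic in the full vertical strips $|t|<h$ and $h<t<\pi-h$, and it decays exponentially as $|z|\to\infty$. Since $|f|$ is subharmonic, $g(t)=\frac12\int_{\mathbb R}|f(t+iz)|\,dz$ is convex on each of the two intervals. It is also symmetric about their midpoints.

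(iii) We have $\alpha-\beta=\frac12\int_{\mathbb R}f(t+iz)\,dz$, which is constant on each interval by Cauchy's theorem. The constants follow from (i), because $f>0$ on $\{t=0\}$ and $f<0$ on $\{t=a\}$.

(iv) For $0<\theta\le1$, the ratio $\sin(\theta b)/\sin b$ is nondecreasing in $b\in(0,\pi/2)$, since $y\cot y$ is decreasing. Taking $\theta=1-s/b$ and comparing with $b=\pi/4$, we obtain
$$
\sin s\,\sin(2b-s)=\sin^2b-\sin^2(b-s)\ge\sin^2b\,\Big(1-2\sin^2\frac{\pi\theta}4\Big)=\sin^2b\,\sin\frac{\pi s}{2b}.
$$
At $t=h+s$, the Cauchy–Schwarz inequality bounds the square root of the bracket in (3.2) from below by
$$
\sin s\,\sin(2b-s)+\sinh^2z\ \ge\ \sin\frac{\pi s}{2b}\,(\sin^2b+\sinh^2z).
$$
Integration in $z$ concludes the proof. ∎

### 3.3. The optimal width

**Lemma 3.2.** *For $\mu\ge0$, the maximizer $h_\mu$ exists, is unique, and depends continuously on $\mu$. At $h=h_\mu$,*
$$
q-a\bar g=2\mu,\qquad \kappa(\mu)=h\bar g/2.\tag{3.4}
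$$
*Moreover, $h_0>\pi/4$.*

*Proof.* Legendre's relation gives $q'=-ac$. Hence $(hq)'=q-ach$ and $(hq)''=-a(h^2c)'/h$. The function $h^2/\sin h$ is increasing, while
$$
K\sqrt{\cos h}=\int_0^\infty\Big(y^4+\big(\cos h+\tfrac1{\cos h}\big)y^2+1\Big)^{-1/2}dy
$$
is decreasing. Thus $h^2c$ is increasing, and $hq$ is strictly concave.

The function $hq$ is positive and tends to $0$ at both ends of $(0,\pi/2)$, and $q\to\infty$ as $h\to0$. The equation $(hq)'=2\mu$ therefore has exactly one solution, which is continuous in $\mu$. This yields (3.4). Finally, at $h=\pi/4$ we have $(hq)'=1-\pi^2/(4K^2)>0$, since $K>\pi/2$. ∎

From now on, $h=h_\mu$. The constants $M$ are uniform for $\mu$ in bounded sets. We introduce
$$
\Phi(t)=\int_t^\infty(g-\bar g),\qquad\tau=\int_0^\infty\Phi .
$$

**Corollary 3.3.** *The function $\Phi$ is continuous and nonnegative, and $\Phi(0)=2\mu$. It is nonincreasing on $[h,\infty)$ and vanishes on $[a,\infty)$. If $\mu=0$, then*
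$$
\int_h^\infty\Phi\le\frac{\bar g\,b^2}{4}.\tag{3.5}
$$

*Proof.* The value $\Phi(0)$ is given by (3.4). By Lemma 3.1 (ii), $\Phi$ is nonincreasing and nonnegative on $[h,\infty)$, and concave on $[0,h]$. Hence it is nonnegative everywhere.

If $\mu=0$, then $b<\pi/4$, and Lemma 3.1 (iv) gives
$$
\int_h^\infty\Phi=\int_0^bs\big(g(h+s)-\bar g\big)ds\le\bar gb^2\Big(\frac4{\pi^2}\int_0^{\pi/2}\frac{y\,dy}{\sin y}-\frac12\Big).
$$
The last integral is twice Catalan's constant. This constant is less than $1-\frac19+\frac1{25}-\frac1{49}+\frac1{81}<0.921$, so the parenthesis is less than $0.247$. ∎

## 4. Sharp bounds for electrodes lying on a plane

We estimate the energy of a test potential attached to a single planar domain in Section 4.1, and assemble such potentials in Section 4.2. The matching lower bound is given in Section 4.3.

### 4.1. The potential attached to a planar domain

We rely on the following result [13, Satz 1]; see also [3] for a recent account of interior parallels.

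**Theorem (Sz.-Nagy).** *Let $G\subsetneq\mathbb R^2$ be a nonempty closed set with $k<\infty$ bounded components. Assume that either $G$ is compact ($\nu=0$) or its complement is bounded ($\nu=1$). Let $r=\sup\mathrm{dist}(\cdot,G)$ and $V(t)=|G^t\setminus G|$. Then $V(t)-\pi(k-\nu)t^2$ is continuous and concave on $[0,r)$.*

Let $D$ be a planar domain with $k$ holes, let $d=\mathrm{dist}(\cdot,\mathbb R^2\setminus D)$, and let $r=\max d$ be its inradius. We apply the theorem to $G=\mathbb R^2\setminus D$. Let $L$ be the right derivative of $V$ on $[0,r)$, extended by $0$ to $[r,\infty)$. Then $L(0)=\mathrm{Cont}(D)$, and
$$
dL=2\pi(k-1)\mathbf 1_{(0,r)}\,dt-\sigma\quad\text{on }(0,\infty),\tag{4.1}
$$
for a finite measure $\sigma\ge0$ on $(0,r]$. The level sets of $d$ in $D$ are negligible, so $\int_D\varphi(d)\,dx=\int_0^\infty\varphi L\,dt$ for every Borel function $\varphi\ge0$.

For $\lambda\in[1,2]$, we define
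$$
v_{D,\lambda}(x,z)=U\big(\min(d(x),a),\lambda z\big).
$$
This function belongs to $H^1(H)\cap\mathcal C(\overline H)$. It vanishes for $x\notin D$, and equals $1$ on $\{d\ge h\}\times\{0\}$. Since $|\nabla d|=1$ a.e. in $D$,
$$
E(v_{D,\lambda})=\frac X\lambda+\lambda Y,\qquad X=\int_D\alpha(d)\,dx,\quad Y=\int_D\beta(d)\,dx.
$$

The next proposition is the key estimate of the article.

**Proposition 4.1.** *Let $D$ be a planar domain with $k$ holes and inradius $r$.*

*(i) For every $\mu\ge0$, $\ E(v_{D,1})\le\bar g|D|+2\mu\,\mathrm{Cont}(D)+2\pi\tau k$.*

*(ii) If $\mu=0$ and $r>h$, there exists $\lambda\in[1,2]$ such that*
$$
E(v_{D,\lambda})\le\bar g|D|+2\pi\tau(k-1).
$$

*Proof.* We proceed in three steps.

*Step 1: We integrate by parts across the parallel curves.* Let $S=X+Y$. Since $g=\bar g-\Phi'$, (4.1) yields
$$
S=\bar g|D|+2\mu\,\mathrm{Cont}(D)+2\pi(k-1)\int_0^r\Phi\,dt-\int\Phi\,d\sigma.\tag{4.2}
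$$
As $\Phi\ge0$, this proves (i). It also proves (ii), with $\lambda=1$, when $k\ge1$. We now assume that $\mu=0$, $k=0$ and $r>h$.

*Step 2: We treat the large islands.* Let $\rho=L(h)/2\pi$. Integrating (4.1) over $(h,r]$ gives $\sigma((h,r])=2\pi(h+\rho-r)$; in particular, $r\le h+\rho$. Since $\Phi$ is nonincreasing on $[h,\infty)$,
$$
\int\Phi\,d\sigma\ge2\pi(h+\rho-r)\Phi(r)\ge2\pi\int_r^{h+\rho}\Phi\,dt.
$$
Therefore,
$$
S\le\bar g|D|-2\pi\int_0^{h+\rho}\Phi\,dt.\tag{4.3}
$$
If $\rho\ge b$, the last integral equals $\tau$, and $\lambda=1$ is suitable.

*Step 3: We compress the potential of the small islands.* Assume that $\rho<b$. By (4.1), $L(t)\ge2\pi(h+\rho-t)$ on $(0,h)$, and the reverse inequality holds on $(h,r)$. Thus
$$
V_1:=\int_0^hL\ge\pi h(h+2\rho),\qquad V_2:=\int_h^rL\le\pi\rho^2 .
$$
Lemma 3.1 (iii) gives $X-Y=\bar g(\frac bhV_1-V_2)$, and (4.3) gives $S\le\bar g(V_1+V_2)$. The quotient on the left below is increasing in $V_1$ and decreasing in $V_2$, so that
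$$
\frac{\frac bhV_1-V_2}{\sqrt{V_1+V_2}}\ge\sqrt\pi\,\frac{b(h+2\rho)-\rho^2}{h+\rho}\ge\sqrt\pi\,b .
$$
In particular $X>Y$, and $\lambda=2X/S$ belongs to $[1,2]$. For this choice, (3.5) yields
$$
\frac X\lambda+\lambda Y=S-\frac{(X-Y)^2}{2S}\le S-\frac{\pi\bar gb^2}{2}\le S-2\pi\int_h^\infty\Phi\,dt.
$$
Together with (4.3), this gives $E(v_{D,\lambda})\le\bar g|D|-2\pi\tau$. ∎

### 4.2. Assembly of the test potentials

A *parallel potential* is a finite sum $v=\sum_i\epsilon_iv_{D_i,\lambda_i}$, where the $D_i$ are disjoint planar domains, $\epsilon_i=\pm1$ and $\lambda_i\in[1,2]$. Its *base* is $\mathcal D=\bigcup_iD_i$, and its energy is the sum of the energies of its terms. It can be written
$$
v(x,z)=U\big(\phi(x),\lambda(x)z\big),\tag{4.4}
$$
where $\phi:\mathbb R^2\to[-a,a]$ is $1$-Lipschitz, $\{\phi\ne0\}=\mathcal D$, and $\lambda=\lambda_i$ on $D_i$.

**Lemma 4.2.** *Let $D_1,\dots,D_p$ be disjoint planar domains. If each of their holes contains one of these domains, then the total number of holes is at most $p$.*

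*Proof.* Suppose that a hole $O$ of $D_i$ meets a hole $O'$ of $D_j$, with $i\ne j$. We claim that $D_j\subset O$ or $D_i\subset O'$. Otherwise, by connectedness, $O$ misses $\overline{D_j}$ and $O'$ misses $\overline{D_i}$, so that $O=O'$. Both domains would then contain an outer collar of $\partial O$, which is impossible.

To each hole, we assign a domain contained in it whose outer contour encloses the largest area. By the claim, no domain is assigned to two different holes. ∎

**Proposition 4.3.** *Let $\mu=0$. Let $A,C\subset\mathbb R^2$ be compact sets with $\mathrm{dist}(A,C)>2h$, and let $\omega$ be a simply connected open set containing $(A\cup C)^h$. There is a parallel potential $v$, with base $\mathcal D\subset\omega$, such that*
$$
v=1\text{ on }A,\qquad v=-1\text{ on }C,\qquad E(v)\le\bar g|\mathcal D|.
$$

*Proof.* We enclose the disjoint compact sets $A^h$ and $C^h$ in smooth bounded open sets with disjoint closures in $\omega$, and keep only the components which meet $A\cup C$. Each of them has inradius larger than $h$.

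We then fill every hole which contains no component. The resulting domains $D_1,\dots,D_p$ are still disjoint, and they lie in $\omega$ because $\omega$ is simply connected. By Lemma 4.2, their numbers of holes satisfy $\sum_i(k_i-1)\le0$.

We take $\epsilon_i=1$ if $D_i$ meets $A$, and $\epsilon_i=-1$ otherwise. The result follows by summing the estimates of Proposition 4.1 (ii). ∎

A *parallel potential at scale $\delta$* is the image of a parallel potential under the dilation of ratio $\delta/2h$. Energies scale like lengths, so (3.4) turns the estimate of Proposition 4.3 into
$$
\tfrac14E(v)\le\kappa(0)|\mathcal D|/\delta .
$$
Using $(1+v)/2$ as a test function **proves the inequality of Theorem 2.1**.

We next give a local version which includes the contour penalization. For a closed triangle $T$, we set $T'=\{x\in T:\mathrm{dist}(x,\partial T)\ge2\delta\}$.

**Proposition 4.4.** *Let $\mathrm{Cont}(T)\ge\delta$, and let $A,C$ be the intersections of two regions with $T$, such that $\mathrm{dist}(A,C)>\delta$. Let $\Lambda$ be the smaller of the lengths of $\partial A\setminus\partial T$ and $\partial C\setminus\partial T$. Let $N_T$ be the number of components of $A\cup C$ which miss $\partial T$.*

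*There is a parallel potential $v$ at scale $\delta$, with base $\mathcal D\subset T^\delta$, equal to $1$ on $A\cap T'$ and to $-1$ on $C\cap T'$, such that*
$$
\tfrac14E(v)\le\frac{\kappa(\mu)}\delta|\mathcal D|+\mu\Lambda+M\big(\mathrm{Cont}(T)+\delta N_T\big).
$$
*If $\mu=0$, the last term may be omitted.*

*Proof.* The case $\mu=0$ follows from Proposition 4.3. Let $\mu>0$. By scaling and symmetry, we may assume that $\delta=2h$ and that $\Lambda$ is the length associated with $A$.

*Step 1: We construct a short interface.* The compact set $G=A\cup\partial T$ has at most $N_T+1$ components. A point of $G^t\setminus G$ is either within distance $t$ of $\partial T$, or on an outer normal segment of length $t$ issuing from $\partial A\setminus\partial T$. Hence $\limsup_{t\to0}V(t)/t\le\Lambda+2\,\mathrm{Cont}(T)$. By Sz.-Nagy's theorem,
$$
V'(t)\le\Lambda+2\,\mathrm{Cont}(T)+2\pi(N_T+1)t\quad\text{for a.e. }t>0.
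$$
Fix $0<s<h$ such that $2h+s<\mathrm{dist}(G,C\cap T')$. We apply the coarea formula and Sard's theorem to a sufficiently fine mollification of $\mathrm{dist}(\cdot,G)$, which is still $1$-Lipschitz. This provides a smooth open sublevel set $\mathcal W$ with $G^h\subset\mathcal W\subset G^{h+s}$ and
$$
\mathrm{Cont}(\mathcal W)\le\Lambda+2\,\mathrm{Cont}(T)+4\pi h(N_T+1).
$$
We discard the components of $\mathcal W$ which miss $G$. We then fill the bounded components of $\mathbb R^2\setminus\overline{\mathcal W}$ which miss $C\cap T'$. Neither operation increases the contour.

*Step 2: We count the domains.* We give the sign $+1$ to the components of $\mathcal W$, of which there are at most $N_T+1$. We give the sign $-1$ to the bounded components of $\mathbb R^2\setminus\overline{\mathcal W}$, and take all $\lambda_i=1$. All these domains lie in the convex set $T^\delta$. Since $\partial T\subset\mathcal W$, each point of $C\cap T'$ lies in a negative domain, at distance more than $h$ from its boundary. Thus $v$ takes the required values.

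Every negative domain contains a component of $C\cap T'$. If this component misses $\partial T'$, it is one of those counted by $N_T$. Otherwise, the domain contains a disk of radius $h$ centered on $\partial T'$. Hence there are at most $N_T+1+\mathrm{Cont}(T)/2h$ negative domains.

Every hole of a domain contains a domain of the opposite sign, so Lemma 4.2 bounds the number of holes by the number of domains. The contours of the domains have total length at most $2\,\mathrm{Cont}(\mathcal W)$. We conclude by summing the estimates of Proposition 4.1 (i). ∎

### 4.3. A lower bound for truncated strips

Let $T$ be a triangle with $\mathrm{Cont}(T)\ge\delta$. We intersect the $\mu$-pattern with gap $\delta$ with $T'$, discard the pieces with empty interior, and round off the corners within distance $\delta$ of $\partial T'$. This defines two regions $A_T$ and $C_T$. They have at most $M\,\mathrm{Cont}(T)/\delta$ components. Since consecutive gaps are $\pi\delta/2h$ apart,
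$$
\mathrm{Cont}(A_T),\ \mathrm{Cont}(C_T)\le\frac{2h}{\pi\delta}|T|+M\,\mathrm{Cont}(T).\tag{4.5}
$$

**Lemma 4.5.** *If $u\in H^1(T\times(0,Z))$ equals $1$ on $A_T$ and $0$ on $C_T$, then*
$$
\int_{T\times(0,Z)}|\nabla u|^2\ge\frac{h}{\pi\delta}\big(q-Me^{-2hZ/\delta}\big)|T|-M\,\mathrm{Cont}(T).
$$

*Proof.* We may assume that $\delta=2h$. Consider a vertical section $(-a,a)\times(0,Z)$ across a gap, centered at distance at least $M$ from $\partial T$. By (3.3), its image under $F$ contains $(-1,1)\times(0,q-Me^{-Z})$.

For almost every such section, $u\circ F^{-1}$ takes the values $0$ and $1$ on the vertical sides of this rectangle. By conformal invariance and the Cauchy–Schwarz inequality on horizontal lines, the energy of $u$ in the section is at least $\frac12(q-Me^{-Z})$. These sections are disjoint, and their centers fill segments of total length at least $|T|/\pi-M\,\mathrm{Cont}(T)$. Integrating along these segments gives the result. ∎

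To **complete the proof of Theorem 2.1**, choose finitely many disjoint closed triangles in $\omega$ covering all but an arbitrarily small part of its area. Equip them with truncated $0$-patterns with gap $\delta+\delta^2$, apply Lemma 4.5 with $Z=1$, and let $\delta\to0$.

## 5. Asymptotic behavior of the optimal value on a curved boundary

We now prove Theorem 2.2, by applying the planar estimates in cells of size $\sqrt\delta$.

### 5.1. Decomposition of the boundary into cells

We fix a smooth triangulation of $\partial\Omega$, and divide each reference triangle into $\lceil\delta^{-1/2}\rceil^2$ congruent triangles. After linear changes of coordinates, we obtain $O(1/\delta)$ cells $Q=\psi_Q(T_Q)$. The planar triangles $T_Q$ have perimeter and inradius comparable to $\sqrt\delta$. The charts $\psi_Q$ are uniformly smooth, and each has an isometric differential at one point of $T_Q$.

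Let $n$ be the outer unit normal to $\partial\Omega$. The maps $(x,z)\mapsto\psi_Q(x)-z\,n(\psi_Q(x))$ are $(1+M\sqrt\delta)$-bi-Lipschitz on the prisms $T_Q\times[0,\sqrt\delta]$, and their images tile a collar of $\partial\Omega$. We use them as coordinates.

Let $\gamma_Q$ be the value of $\gamma$ at a point of $Q$, and let $\mu_Q=m/\gamma_Q$. The function $\kappa$ is Lipschitz, as a maximum of affine functions with bounded slopes. Hence
$$
\sum_Q\gamma_Q\kappa(\mu_Q)|T_Q|=I+O(\sqrt\delta),\qquad\sum_Q\mathrm{Cont}(T_Q)\le M\delta^{-1/2}.\tag{5.1}
$$

### 5.2. Proof of the upper bound

*Step 1: We establish a rough bound.* The function
$$
v_0=\big(1-\mathrm{dist}(\cdot,\Gamma_A)/\delta\big)_+-\big(1-\mathrm{dist}(\cdot,\Gamma_C)/\delta\big)_+
$$
equals $1$ on $\Gamma_A$ and $-1$ on $\Gamma_C$. It is $2/\delta$-Lipschitz and vanishes at depth larger than $\delta$. Thus $\mathrm{Cap}(\Gamma_A,\Gamma_C)\le M/\delta$. We may assume that $J\ge0$, so that
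$$
\mathcal P:=m_A\mathrm{Cont}(\Gamma_A)+m_C\mathrm{Cont}(\Gamma_C)\le M/\delta.\tag{5.2}
$$

*Step 2: We glue the potentials of the cells.* The preimages of the electrodes in $T_Q$ are more than $\delta_-=\delta/(1+M\sqrt\delta)$ apart. Proposition 4.4, with parameters $\delta_-$ and $\mu_Q$, provides a potential $v_Q$ with base $\mathcal D_Q$.

Let $\chi:T_Q\to[0,1]$ be $1/\delta$-Lipschitz, equal to $0$ within distance $2\delta$ of $\partial T_Q$ and to $1$ beyond distance $3\delta$. Let $\eta(z)$ equal $1$ on $[0,\sqrt\delta/2]$ and decrease linearly to $0$ at $\sqrt\delta$. We set
$$
v=\eta\chi v_Q+(1-\chi)v_0
$$
in each prism, and $v=0$ in the rest of $\Omega$. Then $v\in H^1(\Omega)$, $v=1$ on $\Gamma_A$ and $v=-1$ on $\Gamma_C$.

In a prism, write $\nabla v=\eta\chi\nabla v_Q+\mathsf r$. By (3.3),
$$
|\mathsf r|\le M\delta^{-1}e^{-z/(M\delta)},\qquad\int_0^\infty|\nabla v_Q(x,z)|\,dz\le M\quad\text{for a.e. }x .
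$$
Moreover, $\mathsf r$ vanishes unless $z\ge\sqrt\delta/2$ or $x$ is within $3\delta$ of $\partial T_Q$. The latter set has area at most $M\delta^{3/2}$. Expanding the square, we obtain
$$
\int_{T_Q\times(0,\sqrt\delta)}|\nabla v|^2\le E(v_Q)+M\sqrt\delta .
$$

*Step 3: We sum over the cells.* The quantities appearing in Proposition 4.4 satisfy
$$
m\sum_Q\Lambda_Q\le(1+M\sqrt\delta)\mathcal P,\qquad\sum_QN_{T_Q}\le N,\qquad|\mathcal D_Q|\le|T_Q|-|T_Q\setminus\mathcal D_Q|+M\delta^{3/2}.
$$
Let $u$ be the minimizer defining the conductance, and let $w=2u-1$. By its variational formulation,
$$
\int_\Omega\gamma|\nabla v|^2=4\,\mathrm{Cap}(\Gamma_A,\Gamma_C)+\int_\Omega\gamma|\nabla(v-w)|^2 .
$$
Changing coordinates and freezing $\gamma$ alters energies by a factor $1+O(\sqrt\delta)$. Using (5.1) and (5.2), we arrive at
$$
J+\frac14\int_\Omega\gamma|\nabla(v-w)|^2+\frac1{M\delta}\sum_Q|T_Q\setminus\mathcal D_Q|\le\frac I\delta+\frac M{\sqrt\delta}+M\delta N^*.\tag{5.3}
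$$
This proves Theorem 2.2 (i). ∎

### 5.3. Proof of the lower bound

In each $T_Q$, we place the truncated $\mu_Q$-pattern with gap $(1+M\sqrt\delta)\delta$, and transport it by $\psi_Q$. For $M$ large enough, opposite electrodes in the same cell are more than $\delta$ apart. Pieces in different cells are at geodesic distance at least $4\delta$, hence more than $\delta$ apart when $\delta$ is small.

This design has at most $M\delta^{-3/2}$ components, and its area penalization is bounded. Lemma 4.5 with $Z=\sqrt\delta$, together with (4.5), gives
$$
J\ge\sum_Q\frac{\gamma_Q}{\delta}\,\frac{h_{\mu_Q}}\pi\big(q(h_{\mu_Q})-2\mu_Q\big)|T_Q|-M\delta^{-1/2}.
$$
Theorem 2.2 (ii) follows from (5.1). ∎

## 6. Structure of the nearly optimal designs

This section proves Theorem 2.3. By (5.3), the test potential of a nearly optimal design is nearly harmonic. We show that this forces its level lines to be straight.

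*Step 1: We select the good points.* For small $\delta$ we have $J\ge0$, and (5.3) shows that
$$
\varepsilon:=\delta\int_\Omega|\nabla(v-w)|^2+\sum_Q|T_Q\setminus\mathcal D_Q|+\sqrt\delta\ \longrightarrow\ 0 .
$$
Let $R=\varepsilon^{-1/8}$. We discard the points $\psi_Q(x)$ with $\mathrm{dist}(x,\partial T_Q)<(R+3)\delta$, whose total area is at most $MR\sqrt\delta\to0$. At the remaining points, we set
$$
\Theta=\frac1\delta\int_{B(x,R\delta)\times(0,R\delta)}|\nabla(v-w)|^2+\frac{|B(x,R\delta)\setminus\mathcal D_Q|}{\delta^2}.
$$
Note that $v=v_Q$ in this cylinder. By Fubini's theorem, the integral of $\Theta$ is at most $MR^2\varepsilon=M\varepsilon^{3/4}$. Hence $\mathcal G_\delta=\{\Theta\le\varepsilon^{1/2}\}$ satisfies $|\partial\Omega\setminus\mathcal G_\delta|\to0$.

*Step 2: We pass to the limit at scale $\delta$.* Let $y_j\in\mathcal G_{\delta_j}$ tend to $y$. The parameters $h_j$ of the cells containing $y_j$ tend to $h=h_\mu$, where $\mu=m/\gamma(y)$. We center the coordinates at $y_j$ and dilate them so that $v$ takes the form (4.4):
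$$
v_j=U_j(\phi_j,\lambda_jz).
$$
Here $U_j$ is the potential with parameter $h_j$. Let $w_j$, $A_j$ and $C_j$ be the rescaled versions of $w$ and of the electrodes. We extract subsequences without relabeling.

The $1$-Lipschitz functions $\phi_j$ converge locally uniformly to some $\phi$. A compact connected subset of $\{\phi\neq0\}$ eventually lies in a single domain of the base. We may thus assume that $\lambda_j$ converges to a constant $\lambda\in[1,2]$ on each component of $\{\phi\ne0\}$. By (3.1) and (3.3), $U_j\to U$ uniformly. Since $U(0,\cdot)=0$,
$$
v_j\to v_\infty:=U(\phi,\lambda z)\quad\text{locally uniformly in }\overline H,
$$
with $v_\infty=0$ where $\phi=0$.

The functions $w_j$ are bounded by $1$. They solve divergence form equations whose coefficients tend uniformly to $\gamma(y)\mathrm{Id}$, with homogeneous conormal conditions outside the electrodes. On the electrodes they agree with the rescalings of $v_0$, which are uniformly bounded and Lipschitz. By Caccioppoli's inequality, they converge weakly in $H^1_{\rm loc}(\overline H)$ to a harmonic function $w_\infty$. Since $\Theta\to0$, we have $\nabla v_\infty=\nabla w_\infty$, so $v_\infty$ is harmonic.

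The function $v_\infty$ is not constant. Otherwise, Rellich's theorem and Caccioppoli's inequality would give $\nabla w_j\to0$, hence $\nabla v_j\to0$, in $L^2_{\rm loc}(H)$. But (3.3) gives $|\nabla v_j|\ge1/(M\cosh2z)$ above the base, and the complement of the base tends to $0$ locally in measure.

*Step 3: We identify the limit potential.* The function $\phi$ is not constant, since a bounded harmonic function of $z$ alone is constant.

The polynomials $P_1$ and $P_2$ have no common zero. We can therefore choose $p\in\{3,5\}$ such that the mode $\sin(pt)e^{-pz}$ is present in (3.1). The function
$$
\Xi(t)=p\sin(pt)\cos t-\cos(pt)\sin t
$$
has finitely many zeros in $[-a,a]$, one of which is $0$. Since $\phi$ is continuous and not constant, there is a disk $B$ on which $|\phi|<a$ and $\Xi(\phi)\neq0$.

On $B$, $\lambda$ is constant. The identity $v_\infty(x,1)=U(\phi(x),\lambda)$ and the inequality $U_t>0$ show that $\phi$ is smooth there. We insert (3.1) into $\Delta v_\infty=0$ and identify the coefficients of $e^{-\lambda z}$ and $e^{-p\lambda z}$:
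$$
\cos\phi\,\Delta\phi=\sin\phi\,\big(|\nabla\phi|^2-\lambda^2\big),\qquad\cos(p\phi)\,\Delta\phi=p\sin(p\phi)\big(|\nabla\phi|^2-\lambda^2\big).
$$
As $\Xi(\phi)\ne0$, it follows that $\Delta\phi=0$ and $|\nabla\phi|=\lambda$ in $B$. Then $2|\nabla^2\phi|^2=\Delta|\nabla\phi|^2=0$, so $\phi$ is affine in $B$. Since $\phi$ is $1$-Lipschitz, $\lambda=1$. By analytic continuation, there are a unit vector $\xi$ and a real number $t_0$ such that
$$
v_\infty(x,z)=U(\xi\cdot x+t_0,z)\quad\text{on }\overline H .
$$

*Step 4: We identify the limit electrodes.* Let $A_\infty=\{v_\infty(\cdot,0)=1\}$, which is the anode of a $\mu$-pattern with gap $2h$. Since $v_j=1$ on $A_j$, every cluster point of the sets $A_j$ lies in $A_\infty$. The same holds for the cathodes.

Conversely, suppose that a closed disk in the interior of $A_\infty$ misses $A_j$ for infinitely many $j$. It also misses $C_j$ for large $j$. Passing to the limit in the variational formulation gives $\partial_zw_\infty=0$ on this disk, whereas $U_z\ne0$ there. Hence every point of $A_\infty$ is a limit of points of $A_j$, and likewise for the cathodes.

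Finally, along a subsequence, the rescaled charts converge locally uniformly to a linear similarity onto $T_y\partial\Omega$ of ratio $1/2h$. The other cells leave every bounded set, because $R\to\infty$. This proves Theorem 2.3. ∎

**Remark 6.1.** No assumption on $N$ is needed when the contour weights tend to $0$ with $\delta$, however slowly. Indeed, the designs of Section 5.3 built with $\mu=0$ have contours of length $O(1/\delta)$. Any design within $o(1/\delta)$ of the penalized supremum therefore satisfies $\delta\,\mathrm{Cap}\to\kappa(0)\int_{\partial\Omega}\gamma\,ds$, and Theorem 2.3 applies to it with vanishing weights.

## 7. Conclusion and perspectives

Under a minimum separation, no arrangement of dots, cells or branches has a larger conductance per unit area than straight interdigitated strips. Every asymptotically optimal design reproduces these strips near most points. For the mixer of [2], this means that designs whose electrodes stay a fixed distance apart cannot be globally optimal when $\delta$ is small. By (5.3), the power of nearly optimal designs is concentrated in a boundary layer of thickness comparable to $\delta$. A criterion measuring the field in the bulk may thus be preferable when the aim is to mix a fluid.

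Two questions are left open. For a fixed contour penalization $m>0$, our results cover designs with $o(\delta^{-2})$ components, in particular connected electrodes, but they do not exclude that arrays of dots perform better. Also, the leading term does not select the orientation of the strips. Identifying the next term would show how this orientation responds to the curvature and topology of $\partial\Omega$.
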